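\documentclass{scrartcl}
\usepackage[top=2cm, bottom=2.5cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[hidelinks]{hyperref}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ieq}{I_{\mathrm{eq}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pa}{\mathcal{P}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{ex}[thm]{Example}

\title{An instance-optimal adaptive discretization algorithm for locally optimal experimental design with constraints}
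\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small \noindent
We determine, for each individual problem, how many model evaluations it takes to solve a constrained experimental design problem on a continuous design space to a guaranteed accuracy $\eps$, given a conservative bound on first or second derivatives. The answer is an explicit integral of a sensitivity-type function, minimized over nearly optimal multipliers. We construct an adaptive discretization algorithm that attains it. Up to a constant factor, the algorithm needs no more evaluations to \emph{find} an $\eps$-optimal design than are needed to \emph{verify} one that is already known. The factor depends only on the dimension of the design space and on a condition number, with no further dependence on the accuracy or on the numbers of parameters and constraints. If the Lagrange multiplier is unique, the condition number can be traded for an additive constant. All subproblems of the algorithm are finite-dimensional and convex. For smooth nondegenerate problems, it needs $O(\log(1/\eps))$ evaluations. We also give problems that it solves with a bounded number of evaluations, while the customary optimality test alone requires a full grid.
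\end{abstract}

\section{Introduction}

Optimal experimental design selects the experiments from which the parameters of a model can be estimated most precisely. In the presence of budget or performance requirements, this leads to convex problems of the form
\begin{align} \label{eq:CD}
	\min_{\xi\in\Xi(X)} \Phi_0(M(\xi))
	\quad \text{s.t.} \quad
	\begin{cases}
	\Phi_i(M(\xi)) \le 0 & (i \in I_1),\\
	\int_X g_i \d\xi \le 0 & (i \in I_2),\\
	\int_X g_i \d\xi = 0 & (i \in \Ieq).
	\end{cases}
\end{align}
Here $\Xi(X)$ is the set of probability measures on the design space $X$, and $M(\xi) := \int_X m \d\xi$ is the $p \times p$ information matrix of the design $\xi$. The data $\mu(x) := (m(x),g(x))$ of a single experiment $x$ are often available only through a simulation. We call the computation of one value $\mu(x)$ a \emph{model evaluation}.
\smallskip

The standard algorithms for~\eqref{eq:CD}, with or without constraints, alternate between improving a design and searching $X$ for violators of an optimality condition~\cite{CoFe95, Ga86, MoZu02, YaBiTa13, ScSeBo, SSSSK}. This search is a nonconvex global optimization problem. Schmid, Seufert, Schwientek, Seidel and K\"ufer~\cite{SSSSK} recently introduced an adaptive discretization algorithm that resorts to global optimization only when a local search fails, and they proved that it terminates at an $\eps$-optimal design. In their reaction kinetics example, it takes nine iterations and returns six experiments. To get there, however, a differential equation is solved for each of about two million candidate experiments. So the number of iterations says little about the effort, and one is led to the following question. How many model evaluations does a given design problem really require, and is there one algorithm that gets by with that number on every problem?
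\smallskip

In the present paper, we answer this question for design spaces composed of cubes of dimension at most $d$. We assume that a conservative bound $L$ on the derivatives of $\mu$ of order $s \in \{1,2\}$ is known. Our benchmark is the size $N^*(\eps)$ of the smallest \emph{certificate}, that is, of the smallest set of evaluations from which the optimal value can be bounded below to within $\eps$. No algorithm with guaranteed accuracy can use fewer evaluations, not even one that is tailored to the problem and knows the solution in advance. We prove two main results.

\begin{itemize}
\item \emph{The size of the smallest certificate} (Theorem~\ref{thm:formula}). Up to factors depending only on $d$,
\begin{align} \label{eq:formula-intro}
	N^*(\eps) \asymp \inf_{\psi} \sum_{F} \int_F \Big( \frac{L}{\psi(x)} \Big)^{\dim F/s} \d x.
\end{align}
The sum runs over the faces of $X$, with each vertex contributing $1$. The infimum runs over normalized sensitivity-type functions belonging to $\eps$-optimal dual solutions.

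\item \emph{Finding costs no more than verifying} (Theorem~\ref{thm:main}). Algorithm~\ref{algo} terminates at a feasible $\eps$-optimal design after
\begin{align} \label{eq:main-intro}
	N(\eps) \le C(d,\kappa) \, N^*(\eps)
\end{align}
evaluations, where $\kappa$ is a condition number that stays bounded as $\eps \to 0$. If the multiplier is unique, then $N(\eps) \le C(d) N^*(\eps) + N_0$ with $N_0$ independent of $\eps$.
\end{itemize}

Estimates of the type~\eqref{eq:main-intro} are known as instance optimality. Ours needs no differentiability of the criteria, no uniqueness or sparsity of the optimal design and no growth condition on the sensitivity function. In particular, it covers degenerate problems, in which the sensitivity function vanishes on curves or on open sets.
\smallskip

The algorithm has no sensitivity minimization step. In every iteration, it solves the usual discretized problem and a second finite design problem in which the interpolation errors are counted in the experimenter's favor. The two values enclose the optimal value. The second solution shows which cells of the current partition are responsible for the gap. These cells receive credit in proportion to their responsibility, and a cell is split when its credit reaches $1$. The key observation is that at least half of the credit goes to cells that are critical for the smallest certificate, although the algorithm does not know this certificate. This is why the dimension $p(p+1)/2 + |I_2| + |\Ieq|$ of the data does not enter the estimates.
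\smallskip

The closest earlier results concern the certified optimization of a single Lipschitz function~\cite{HaJaLu91, BaCeGe21, Zh26}, which corresponds to $p = s = 1$ without constraints. We are not aware of earlier instance-wise complexity results for design problems. Section~\ref{sec:comparison} discusses the literature in more detail. The examples in Section~\ref{sec:examples} show that the infimum in~\eqref{eq:formula-intro} matters: checking the equivalence theorem at the exact optimum can be arbitrarily more expensive than the whole run of our algorithm. They also show that~\eqref{eq:main-intro} fails for every algorithm if $\kappa$ is omitted or if $s = 3$.
\smallskip

We count model evaluations and convex subproblems, not arithmetic operations. Our constants grow rapidly with $d$ and are not optimized, and we report no numerical experiments.

\section{Setting and preliminaries}

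In this section, we fix our assumptions, define certificates and determine the size of the smallest one. Throughout, $C$ denotes constants that depend only on $d$ and may change from line to line.

\subsection{Design problems and their multipliers}

\begin{cond} \label{cond:basic}
\begin{itemize}
\item[(i)] $X$ is a disjoint union of finitely many cubes $[0,1]^{d'}$ with $0 \le d' \le d$, where $d \ge 1$. The set of their vertices is denoted by $X^0$.
\item[(ii)] $I_1, I_2, \Ieq$ are disjoint finite sets. For $i \in \{0\} \cup I_1$, the function $\Phi_i: \R^{p\times p}_{\mathrm{psd}} \to \R \cup \{\infty\}$ is convex, lower semicontinuous, antitonic in the L\"owner order, and finite on positive definite matrices.
\end{itemize}
\end{cond}

The D-, A- and E-criteria satisfy~(ii), and several information matrices can be combined into one block-diagonal matrix. Unions of cubes accommodate discrete factors. Any experiment can be included in $X^0$ by adding it as a cube of dimension $0$. Distances within a cube are Euclidean, and points in different cubes have infinite distance.

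We equip $V := \R^{p\times p}_{\mathrm{sym}} \times \R^{I_2 \cup \Ieq}$ with the norm $\|(A,b)\| := \max\{\|A\|_{\mathrm{op}}, |b|_\infty\}$ and linear functionals on $V$ with the dual norm. We set $\Phi(A,b) := \Phi_0(A)$ if $A$ is positive semidefinite and
\begin{align*}
	\Phi_i(A) \le 0 \quad (i \in I_1), \qquad b_i \le 0 \quad (i \in I_2), \qquad b_i = 0 \quad (i \in \Ieq),
\end{align*}
and $\Phi(A,b) := \infty$ otherwise. Then $\Phi$ is convex, lower semicontinuous and antitonic in $A$. A \emph{model} is a continuous map $\mu = (m,g): X \to V$ with positive semidefinite $m$. Writing $\mu(\xi) := \int_X \mu \d\xi$, the optimal value of~\eqref{eq:CD} is
\begin{align*}
	\Psi^* = \Psi^*(\mu) := \min_{\xi\in\Xi(X)} \Phi(\mu(\xi)).
\end{align*}
The vectors $\mu(\xi)$ form the convex hull of the compact set $\mu(X)$, so the minimum is attained by a design with finite support. A design is \emph{$\eps$-optimal} iff $\Phi(\mu(\xi)) \le \Psi^* + \eps$. For finite $\Psi^*$, this includes exact feasibility.

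\begin{cond} \label{cond:reg}
\begin{itemize}
\item[(i)] Some design $\eta^0 \in \Xi(X^0)$ has a positive definite information matrix, satisfies the equality constraints and satisfies the inequality constraints strictly.
\item[(ii)] $0$ is an interior point of the convex hull of $\{(g_i(x))_{i\in\Ieq}: x \in X^0\}$.
\item[(iii)] The tolerance $\eps > 0$ satisfies $\inf_V \Phi < \Psi^* - 2\eps$.
\end{itemize}
\end{cond}

Parts~(i) and~(ii) are the regularity condition of~\cite{SSSSK} (Condition~3.3), with a nonsingular initial information matrix. Part~(iii) holds for every $\eps$ in the case of the logarithmic D-criterion, and for $\eps < \Psi^*/2$ in the case of the A- and E-criteria.

We need to measure how the optimal value reacts to perturbations. For compact $X'$ with $X^0 \subset X' \subset X$ and for $e \in V$, let
\begin{align*}
	\nu(X',e) := \min_{\xi\in\Xi(X')} \Phi(\mu(\xi)+e),
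	\qquad
	\tau(\eps) := \inf \{ \|e\|: \nu(X,e) < \Psi^* - 2\eps \}.
\end{align*}
The function $\nu(X',\cdot)$ is convex. We call its subgradients at $0$ \emph{multipliers} and denote their set by $Y(X')$. Thus $y \in Y(X')$ iff
\begin{align} \label{eq:multiplier}
	\Phi(z) \ge \nu(X',0) + \langle y, z - \mu(x) \rangle \qquad (z \in V, \ x \in X').
\end{align}

\begin{lm} \label{lm:multipliers}
Suppose that Conditions~\ref{cond:basic} and~\ref{cond:reg} are satisfied. Then there is a $\sigma > 0$ with
\begin{align*}
	\Gamma := \frac{1}{\sigma} \Big( \sup_{\|e\| \le \sigma} \nu(X^0,e) - \Psi^* \Big) < \infty.
\end{align*}
Every set $Y(X')$ is non-empty and its elements have norm at most $\Gamma$. Additionally, $\tau(\eps) < \infty$ and $\tau(t\eps) \le t \, \tau(\eps)$ for $t \in (0,1]$.
\end{lm}

\begin{proof}
By Condition~\ref{cond:reg}~(ii), there is a $c > 0$ such that every vector in $\R^{\Ieq}$ of norm at most $c$ equals $(\int g_i \d\eta)_{i\in\Ieq}$ for some $\eta \in \Xi(X^0)$. Given a small $e = (E,b) \ne 0$, put $t := \|e\|/c$ and choose $\eta$ with $\int g_i \d\eta = -b_i/t$ for $i \in \Ieq$. The point $\mu((1-t)\eta^0 + t\eta) + e$ satisfies the equality constraints and tends to $\mu(\eta^0)$ as $e \to 0$. Since the $\Phi_i$ are continuous on the positive definite matrices, $\nu(X^0,\cdot)$ is bounded above near $0$.

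It follows that $\nu(X',\cdot) \le \nu(X^0,\cdot)$ is finite near $0$ and therefore has a subgradient there. Every such subgradient $y$ satisfies $\langle y,e \rangle \le \nu(X^0,e) - \Psi^*$, whence $\|y\| \le \Gamma$. The finiteness of $\tau(\eps)$ follows from Condition~\ref{cond:reg}~(iii). Finally, $\nu(X,e) < \Psi^* - 2\eps$ implies $\nu(X,te) < \Psi^* - 2t\eps$ by convexity.
\end{proof}

Let $\xi^*$ be an optimal design and $y \in Y(X)$. Taking $z = \mu(\xi^*)$ in~\eqref{eq:multiplier}, we see that
\begin{align} \label{eq:psi*}
	\psi^*(x) := \langle y, \mu(x) - \mu(\xi^*) \rangle \ge 0 \qquad (x \in X).
\end{align}
Integrating~\eqref{eq:multiplier} against $\xi^*$, we further see that $y$ is a subgradient of $\Phi$ at $\mu(\xi^*)$. In particular, $y \ne 0$ by Condition~\ref{cond:reg}~(iii).

Suppose that $M(\xi^*)$ is positive definite and that the $\Phi_i$ are differentiable there. By the subdifferential calculus (Theorem~23.8 and Corollary~23.7.1 of~\cite{Rockafellar}), $y$ is then the derivative of the Lagrange function for some Lagrange multiplier, and $\psi^*$ is the sensitivity function of the Lagrangian used in~\cite{SSSSK}. In this case, $Y(X)$ is a singleton whenever the Lagrange multiplier is unique. For instance, it is a singleton for every unconstrained D- or A-optimal design problem.

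\subsection{Certificates and margin functions}

For a map $f$ on $X$, let $[f]_1$ be its Lipschitz constant, and let $[f]_2$ be the least number such that
\begin{align*}
	\| f((1-t)x + tx') - (1-t) f(x) - t f(x') \| \le [f]_2 \, t(1-t) \, |x-x'|^2
\end{align*}
for all $t \in [0,1]$ and all $x, x'$ in a common cube. For twice continuously differentiable $f$, this is half the supremum of the norms of its second directional derivatives. We fix $s \in \{1,2\}$ and $L > 0$ and denote by $\M(L)$ the class of all models with $[\mu]_s \le L$. All that an algorithm knows about the model, apart from its evaluations, is that it belongs to $\M(L)$.

A finite set $Z$ with $X^0 \subset Z \subset X$ is a \emph{certificate} for $\mu$ and $\eps$ iff
\begin{align} \label{eq:certificate}
	\Psi^*(\tilde{\mu}) \ge \Psi^*(\mu) - \eps
	\qquad \text{for all } \tilde{\mu} \in \M(L) \text{ with } \tilde{\mu}|_Z = \mu|_Z.
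\end{align}
We write $N^*(\eps)$ for the least cardinality of a certificate.

Consider a deterministic algorithm that evaluates the model on $X^0$ and at adaptively chosen further points, and then returns a design supported on the evaluated points. We call it \emph{valid} iff its output is $\eps$-optimal whenever the model belongs to $\M(L)$. Let $Z$ be the set of points it evaluates for $\mu$ and let $\xi$ be its output. Every $\tilde{\mu}$ as in~\eqref{eq:certificate} produces the same output, so that
\begin{align*}
	\Psi^*(\tilde{\mu}) + \eps \ge \Phi(\tilde{\mu}(\xi)) = \Phi(\mu(\xi)) \ge \Psi^*(\mu).
\end{align*}
Hence $Z$ is a certificate, and \emph{every valid algorithm needs at least $N^*(\eps)$ evaluations for $\mu$}.

For our complexity estimates, but not for the validity of our algorithm, the bound $L$ has to be conservative.

\begin{cond} \label{cond:slack}
$[\mu]_s \le L/10$.
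\end{cond}

Any valid bound satisfies this after multiplication by $10$. Some slack is also needed in the optimization of a single Lipschitz function~\cite{BaCeGe21, Zh26}.

We will describe certificates by means of the non-empty convex set
\begin{align*}
	S := \{z \in V: \Phi(z) < \Psi^* - \eps\}.
\end{align*}
A \emph{margin function} is a function $\psi = \ell \circ \mu$, where $\ell: V \to \R$ is affine with a linear part of norm $1$ and
\begin{align*}
	\ell \le 0 \text{ on } S \qquad \text{and} \qquad \psi \ge 0 \text{ on } X.
\end{align*}
Notice that $[\psi]_s \le [\mu]_s$ for every margin function.

\begin{lm} \label{lm:margin}
Suppose that Conditions~\ref{cond:basic} and~\ref{cond:reg} are satisfied.
\begin{itemize}
\item[(i)] For $y \in Y(X)$ and $\psi^*$ as in~\eqref{eq:psi*}, $(\psi^* + \eps)/\|y\|$ is a margin function.
\item[(ii)] If $\ell \circ \mu$ is a margin function, then $\ell < 0$ on $S$.
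\item[(iii)] If $\ell \circ \mu$ is a margin function and $\Phi(z) \le \Psi^*$, then $\ell(z) \le \tau(\eps)$.
\end{itemize}
\end{lm}

\begin{proof}
(i) Since $y$ is a subgradient of $\Phi$ at $\mu(\xi^*)$, the function $\ell(z) := (\langle y, z - \mu(\xi^*) \rangle + \eps)/\|y\|$ is negative on $S$.

(ii) Assume that $\ell(z) = 0$ for some $z \in S$. For $u \in \dom\Phi$ and small $t > 0$, we have $z + t(u-z) \in S$, and therefore $\ell(u) \le 0$. By Lemma~\ref{lm:multipliers}, every $e$ with $\|e\| \le \sigma$ is of the form $u - \mu(\xi)$ with $u \in \dom\Phi$. As $\ell(\mu(\xi)) \ge 0$, the linear part of $\ell$ is non-positive on a ball around $0$. This is impossible, because it has norm $1$.

(iii) Let $\xi$ and $e$ satisfy $\Phi(\mu(\xi)+e) < \Psi^* - 2\eps$. The midpoint of $z$ and $\mu(\xi)+e$ lies in $S$, so that $\ell(z) \le -\ell(\mu(\xi)+e) \le \|e\|$. Now take the infimum over $e$.
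\end{proof}

\subsection{Cells and interpolation}

A \emph{cell} is a closed dyadic subcube $Q$ of one of the cubes of $X$. For a cell of positive dimension, we denote the side length by $h_Q \in \{1, 1/2, 1/4, \dots\}$ and put
\begin{align*}
	r_Q := d L h_Q^s.
\end{align*}
\emph{Splitting} such a cell means replacing it by its subcells of half the side length, which creates at most $3^d$ vertices. If $x \in Q$ has the local coordinates $t_i \in [0,1]$, we write $\delta_Q(x) := \max_i \min\{t_i, 1-t_i\}$.

To the vertices and edges of $Q$ we attach \emph{candidates} $j$, each consisting of a value $\mu_j \in V$ and a radius $r_j \ge 0$:
\begin{align} \label{eq:candidates}
	(\mu_j, r_j) := \begin{cases}
	(\mu(v), \, 0) & \text{for a vertex } v \text{ of } Q,\\
	\big( \tfrac{1}{2}(\mu(v) + \mu(v')), \, r_Q \big) & \text{for an edge } [v,v'] \text{ of } Q.
	\end{cases}
\end{align}
The candidates depend only on the model evaluations at the vertices.

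\begin{lm} \label{lm:interpolation}
Let $\mu \in \M(L)$, let $Q$ be a cell of positive dimension and let $x \in Q$. Then there are probability weights $w_j$ on the candidates of $Q$, of total mass $2\delta_Q(x)$ on the edges, such that
\begin{align*}
	\Big\| \mu(x) - \sum_j w_j \mu_j \Big\| \le \sum_j w_j r_j = 2 \delta_Q(x) r_Q.
\end{align*}
\end{lm}

\begin{proof}
Write $\delta := \delta_Q(x)$. For both values of $s$, linear interpolation in the $i$th coordinate causes an error of at most $2 L h_Q^s t_i(1-t_i) \le 2 L h_Q^s \delta$. We interpolate in one coordinate after another. Since convex combinations do not increase errors, the multilinear interpolant differs from $\mu(x)$ by at most $2\delta r_Q$.

Now choose $i$ with $\min\{t_i,1-t_i\} = \delta$. The interpolant is a convex combination, over the edges $[v,v']$ in direction $i$, of the vectors
\begin{align*}
	(1-\delta) \mu(v) + \delta \mu(v') = (1-2\delta) \mu(v) + 2\delta \cdot \tfrac{1}{2}(\mu(v) + \mu(v')),
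\end{align*}
where $v$ is the endpoint nearer to $x$. This gives the weights.
\end{proof}

\subsection{Characterization of the smallest certificate}

We attach two measures of complexity to a margin function $\psi$. The first is
\begin{align*}
	\I(\psi) := |X^0| + \sum_{F} \int_F \Big( \frac{L}{\psi(x)} \Big)^{\dim F/s} \d x \in (0,\infty],
\end{align*}
where $F$ runs over the faces of positive dimension of the cubes of $X$, including these cubes themselves. The second is a count of cells. For $\beta \ge 1$, a cell $Q$ is \emph{$\beta$-critical} iff it has an edge $[v,v']$ with
\begin{align*}
	\psi(v) + \psi(v') \le \beta L h_Q^s.
\end{align*}
We denote the number of $\beta$-critical cells, of all sizes, by $n_\beta(\psi)$.

\begin{lm} \label{lm:sufficient}
Suppose that Conditions~\ref{cond:basic}, \ref{cond:reg} and~\ref{cond:slack} are satisfied and that $\psi = \ell \circ \mu$ is a margin function. Then
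\begin{align*}
	n_{4d}(\psi) \le C \, \I(\psi), \qquad
	N^*(\eps) \le |X^0| + 3^d n_{4d}(\psi), \qquad
	\I(\psi) \le C \big( |X^0| + n_{4d}(\psi) \big).
\end{align*}
\end{lm}

\begin{proof}
As a first step, we bound $n_{4d}(\psi)$. Let $Q$ be a $4d$-critical cell of side length $h$ with critical edge $[v,v']$. Then $\psi \le (4d+1) L h^s$ on this edge. Let $F$ be the smallest face containing the edge and put $k := \dim F \ge 1$. The $k-1$ free coordinates of $F$ that are constant on the edge take values in $[h,1-h]$ there. So every point of $Q \cap F$ is of the form $x+u$ with $x \in [v,v']$, $x-u \in F$ and $|u|^s \le d h^s$. Since $\psi \ge 0$, we obtain
\begin{align} \label{eq:reflection}
	\psi(x+u) \le \psi(x+u) + \psi(x-u) \le 2\psi(x) + 2 [\psi]_s |u|^s \le 11 d L h^s.
\end{align}
For fixed $F$ and $h$, the sets $Q \cap F$ have $k$-dimensional volume $h^k$ and do not overlap. Consequently,
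\begin{align*}
	n_{4d}(\psi) \le \sum_F \sum_{h} h^{-\dim F} \operatorname{vol}_F \{ \psi \le 11 d L h^s \}
	\le 2 \sum_F \int_F \Big( \frac{11 d L}{\psi(x)} \Big)^{\dim F/s} \d x.
\end{align*}

As a second step, we construct a certificate. We may assume that $n_{4d}(\psi) < \infty$. Starting from the cubes of $X$, we split $4d$-critical cells until none is left. The resulting partition $\Pa$ has at most $|X^0| + 2^d n_{4d}(\psi)$ cells and at most $|X^0| + 3^d n_{4d}(\psi)$ vertices. For $Q \in \Pa$ of positive dimension, we have $\ell(\mu_j) > 2 r_Q$ for the edges and $\ell(\mu_j) \ge 0$ for the vertices. If $\tilde{\mu} \in \M(L)$ agrees with $\mu$ at the vertices of $\Pa$, then Lemma~\ref{lm:interpolation} applied to $\tilde{\mu}$ gives
\begin{align} \label{eq:leaf}
	\ell(\tilde{\mu}(x)) \ge \sum_j w_j \big( \ell(\mu_j) - r_j \big) \ge 2 \delta_Q(x) r_Q \qquad (x \in Q).
\end{align}
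Thus $\ell \circ \tilde{\mu} \ge 0$ on $X$. By Lemma~\ref{lm:margin}~(ii), no vector $\tilde{\mu}(\xi)$ lies in $S$. So the vertices of $\Pa$ form a certificate.

As a third step, we bound $\I(\psi)$. Let $Q \in \Pa$ have positive dimension and side length $h$. If $s = 2$, then $\psi \ge \delta_Q L h^2$ on $Q$ by~\eqref{eq:leaf}. If $s = 1$, then $\psi > 2dLh$ at some vertex and hence $\psi \ge Lh$ on $Q$. In both cases, every face $F$ of dimension $k \ge 1$ satisfies
\begin{align*}
	\int_{Q \cap F} \Big( \frac{L}{\psi(x)} \Big)^{k/s} \d x
	\le \int_{[0,1]^k} \Big( \max_i \min\{t_i,1-t_i\} \Big)^{-k/2} \d t = 2^{1+k/2}.
\end{align*}
Each cell meets at most $3^d$ faces, so summation over $\Pa$ completes the proof.
\end{proof}

A certificate in the sense of~\eqref{eq:certificate} need not come from a partition, and it might exclude different alternative models for different reasons. The next lemma shows that a single margin function always accounts for it.

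\begin{lm} \label{lm:necessary}
Suppose that Conditions~\ref{cond:basic}, \ref{cond:reg} and~\ref{cond:slack} are satisfied and that $Z$ is a certificate. Then there is a margin function $\psi$ with
\begin{align} \label{eq:distance-bound}
	\psi(x) \ge \tfrac{9}{20} L \dist(x,Z)^s \qquad (x \in X).
\end{align}
\end{lm}

\begin{proof}
As a first step, we construct a function $\phi_Z: X \to \R$ with
\begin{align} \label{eq:phi}
	\dist(\cdot,Z)^s \le \phi_Z \le 2 \dist(\cdot,Z)^s \qquad \text{and} \qquad [\phi_Z]_s \le 2.
\end{align}
We work on each cube $[0,1]^{d'}$ separately, with the points of $Z$ lying in it. For $s = 1$, we take $\phi_Z := \dist(\cdot,Z)$. For $s = 2$, we use the regularization of Lasry and Lions~\cite{LaLi86},
\begin{align*}
	\phi_Z(x) := \sup_{u \in \R^{d'}} \big( \dist(u,Z)^2 - 2|x-u|^2 \big).
\end{align*}
The choice $u = x$ gives the lower bound in~\eqref{eq:phi}. The upper bound follows from $\sup_u (|u-z|^2 - 2|x-u|^2) = 2|x-z|^2$. The function $\phi_Z(x) + 2|x|^2$ is a supremum of affine functions and hence convex. Moreover,
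\begin{align*}
	\phi_Z(x) - 2|x|^2 = \sup_u \Big( \min_{z \in Z} \big( |z|^2 - 2 z^\top u \big) - |u-2x|^2 \Big)
\end{align*}
is concave, since the expression under the supremum is jointly concave in $(x,u)$. Together, these two facts say that $[\phi_Z]_2 \le 2$.

As a second step, we put $\phi := \frac{9}{20} L \phi_Z$ and show that the convex set
\begin{align*}
	O := \Big\{ \mu(\xi) + e: \xi \in \Xi(X), \ \|e\| \le \int_X \phi \d\xi \Big\}
\end{align*}
does not meet $S$. Assume that $\mu(\xi) + e \in S$, where $e = (\int \phi \d\xi) \cdot (E,b)$ with $\|(E,b)\| \le 1$. The map
\begin{align} \label{eq:adversary}
	\tilde{\mu} := \mu + \phi \cdot (\Id, b)
\end{align}
is a model, agrees with $\mu$ on $Z$ and satisfies $[\tilde{\mu}]_s \le L/10 + 9L/10$. Since $E \le \Id$, antitonicity gives $\Phi(\tilde{\mu}(\xi)) \le \Phi(\mu(\xi)+e) < \Psi^* - \eps$. This contradicts~\eqref{eq:certificate}.

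We can therefore separate the two sets. That is, there is an affine function $\ell$ with a linear part of norm $1$ such that $\ell \le 0$ on $S$ and $\ell \ge 0$ on $O$. As $O$ contains the ball of radius $\phi(x)$ around $\mu(x)$, we obtain $\ell(\mu(x)) \ge \phi(x)$ for all $x \in X$.
\end{proof}

Estimate~\eqref{eq:distance-bound} alone would allow a chain of critical cells of all sizes around every point of $Z$. We rule this out by showing that each critical cell forces two points of $Z$ whose distance is comparable to the size of the cell.

\begin{lm} \label{lm:counting}
Suppose that Conditions~\ref{cond:basic}, \ref{cond:reg} and~\ref{cond:slack} are satisfied. If a margin function $\psi$ satisfies~\eqref{eq:distance-bound} for some finite set $Z \supset X^0$, then
\begin{align*}
	n_\beta(\psi) \le (400\beta)^{d+1} |Z| \qquad (\beta \ge 1).
\end{align*}
\end{lm}

\begin{proof}
The argument concerns each cube separately, so we may assume that $X$ is one cube. Put $R := 80\beta$ and $l_0 := \lceil \log_2 (2R) \rceil$. There are at most $2^{l_0 d} \le (4R)^d$ cells of side length $2^{-l}$ with $l < l_0$. It remains to count the $\beta$-critical cells $Q$ of side length $h = 2^{-l}$ with $l \ge l_0$. For these, $Rh \le 1/2$.

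As a first step, we find two points of $Z$ near $Q$. We label the endpoints of the critical edge so that $x := v + R(v'-v)$ lies in the cube. The Lipschitz estimate for $s = 1$, and the definition of $[\psi]_2$ with $t = 1/R$ together with $\psi(v) \ge 0$ for $s = 2$, yield
\begin{align*}
	\psi(x) \le R^{s-1} \psi(v') + \tfrac{1}{10} L (Rh)^s \le \big( \tfrac{1}{80} + \tfrac{1}{10} \big) L (Rh)^s = \tfrac{9}{80} L (Rh)^s.
\end{align*}
By~\eqref{eq:distance-bound}, we conclude that $\dist(x,Z) \le Rh/2$. In the same way, $\psi(v) \le \beta L h^s$ implies $\dist(v,Z) \le Rh/36$. Since $|x-v| = Rh$, there are points $z, z' \in Z$ within distance $3Rh/2$ of $v$ such that
\begin{align} \label{eq:pair}
	\tfrac{17}{36} Rh \le |z-z'| \le \tfrac{55}{36} Rh.
\end{align}

As a second step, we charge $Q$ to a point of $Z$. Choose sets $Z_0 \subset Z_1 \subset \dotsb$, where $Z_l$ is a maximal subset of $Z$ with pairwise distances at least $2^{-l}$. Each of $z$ and $z'$ is at distance less than $h$ from a point of $Z_l$. By~\eqref{eq:pair} and $R \ge 80$, these two points of $Z_l$ are distinct and less than $2Rh \le 2^{-(l-l_0)}$ apart. So they cannot both belong to $Z_{l-l_0}$. Hence some point of $Z_l \setminus Z_{l-l_0}$ lies within distance $2Rh$ of $Q$, and we charge $Q$ to it.

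A given point belongs to $Z_l \setminus Z_{l-l_0}$ for at most $l_0$ values of $l$. For each of them, it is charged by at most $(4R+2)^d$ cells. Altogether, $n_\beta(\psi) \le (l_0+1)(5R)^d |Z| \le (5R)^{d+1} |Z|$.
\end{proof}

With these lemmas at hand, we obtain our first main result.

\begin{thm} \label{thm:formula}
Suppose that Conditions~\ref{cond:basic}, \ref{cond:reg} and~\ref{cond:slack} are satisfied. Then
\begin{align*}
	C^{-1} \inf_\psi \I(\psi) \le N^*(\eps) \le C \inf_\psi \I(\psi) < \infty,
\end{align*}
where the infimum runs over all margin functions and $C$ depends only on $d$.
\end{thm}

\begin{proof}
The infimum is finite by Lemma~\ref{lm:margin}~(i). The upper bound follows from the first two estimates of Lemma~\ref{lm:sufficient}. For the lower bound, apply Lemma~\ref{lm:necessary} to a smallest certificate, and then use Lemma~\ref{lm:counting} and the third estimate of Lemma~\ref{lm:sufficient}.
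\end{proof}

\section{Adaptive discretization algorithm}

In this section, we describe an algorithm that attains the bound of Theorem~\ref{thm:formula} without knowing any margin function. It maintains a partition $\Pa^k$ of $X$ into cells and evaluates the model on the set $X^k$ of their vertices. Besides the discretized design problem
\begin{align} \label{eq:upper}
	\ol{\Psi}_k := \min_{\xi\in\Xi(X^k)} \Phi(\mu(\xi)),
\end{align}
it solves the \emph{relaxed design problem}
\begin{align} \label{eq:lower}
	\ul{\Psi}_k := \min_{w, \, e} \ \Phi\Big( \sum_j w_j \mu_j + e \Big)
	\quad \text{s.t.} \quad \|e\| \le \sum_j w_j r_j.
\end{align}
Here $w$ runs over the probability weights on the candidates~\eqref{eq:candidates} of all cells of $\Pa^k$. An edge shared by several cells is listed once for each of them.

By antitonicity, \eqref{eq:lower} is again a design problem of the form~\eqref{eq:CD} on a finite set. For $\mu_j = (m_j,(g_{ij})_i)$, the one-point information matrix is $m_j + r_j \Id$. The affine constraints are $\sum_j w_j (g_{ij} - r_j) \le 0$ for $i \in I_2$ and $\sum_j w_j (\pm g_{ij} - r_j) \le 0$ for $i \in \Ieq$. So both subproblems can be passed to the same convex solver.

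\begin{algo} \label{algo}
Input: $s$, $L$ and a tolerance $\eps > 0$. Let $\Pa^0$ consist of the cubes of $X$, each with credit $0$, and set $k = 0$.
\begin{itemize}
\item[1.] Evaluate the model at those points of $X^k$ where it is not yet known. Compute a solution $\xi^k$ of~\eqref{eq:upper} and a solution $(w^k,e^k)$ of~\eqref{eq:lower}. If $\ol{\Psi}_k - \ul{\Psi}_k \le \eps$, return $\xi^k$.

\item[2.] Compute the mean radius and the shares of the cells in it,
\begin{align*}
	\rho_k := \sum_j w_j^k r_j, \qquad
	\pi_k(Q) := \frac{1}{\rho_k} \sum_{j \text{ edge of } Q} w_j^k r_j \qquad (Q \in \Pa^k).
\end{align*}
Raise the credit of every cell $Q$ by $\alpha_k \pi_k(Q)$, where $\alpha_k > 0$ is the smallest number for which some credit reaches $1$.

\item[3.] Split all cells with credit $1$, and also one cell of positive dimension with the largest side length in $\Pa^k$. Give the new cells credit $0$, call the new partition $\Pa^{k+1}$ and go back to Step~1 with $k+1$ in place of $k$.
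\end{itemize}
\end{algo}

Ties may be broken by any rule that does not depend on $\eps$. The additional split in Step~3 is needed only for Theorem~\ref{thm:main}~(iii). We denote the total number of model evaluations by $N(\eps)$.

\subsection{Well-definedness}

\begin{lm} \label{lm:well-defined}
Suppose that Conditions~\ref{cond:basic} and~\ref{cond:reg}~(i), (ii) are satisfied and that $\mu \in \M(L)$. Then both subproblems have solutions, and
\begin{align} \label{eq:enclosure}
	\ul{\Psi}_k \le \Psi^* \le \ol{\Psi}_k \le \ul{\Psi}_k + \|y\| \, \rho_k \qquad (y \in Y(X^k)).
\end{align}
In particular, $\rho_k > 0$ whenever Step~2 is reached, and a returned design is feasible and $\eps$-optimal. Additionally, for every iteration index $k$,
\begin{align} \label{eq:credit-count}
	k \le \sum_{l<k} \alpha_l \qquad \text{and} \qquad |X^k| \le |X^0| + 2 \cdot 3^d \sum_{l<k} \alpha_l.
\end{align}
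\end{lm}

\begin{proof}
Both subproblems minimize a lower semicontinuous function on a compact set, and their values are finite because of $\eta^0$. Clearly, $\Psi^* \le \ol{\Psi}_k$. Let $\xi^*$ be an optimal design with finite support. Averaging Lemma~\ref{lm:interpolation} over its support points shows that $\mu(\xi^*)$ is one of the vectors admitted in~\eqref{eq:lower}, so that $\ul{\Psi}_k \le \Psi^*$.

Next, we move the weight of every edge in $w^k$ to its two endpoints in equal parts. This gives a design $\zeta^k \in \Xi(X^k)$ with
\begin{align} \label{eq:zeta}
	\mu(\zeta^k) = \sum_j w_j^k \mu_j, \qquad \Phi(\mu(\zeta^k) + e^k) = \ul{\Psi}_k, \qquad \|e^k\| \le \rho_k.
\end{align}
Integrating~\eqref{eq:multiplier} against $\zeta^k$ yields $\ul{\Psi}_k \ge \ol{\Psi}_k + \langle y, e^k \rangle$, which proves~\eqref{eq:enclosure}. The set $Y(X^k)$ is non-empty by Lemma~\ref{lm:multipliers}, where Condition~\ref{cond:reg}~(iii) was used only for $\tau(\eps)$. So $\rho_k = 0$ implies termination.

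Finally, the total credit handed out in iteration $l$ is $\alpha_l$. Hence at most $\sum_{l<k} \alpha_l$ cells reach credit $1$ before iteration $k$. Every completed iteration splits at least one such cell and at most one other cell, and~\eqref{eq:credit-count} follows.
\end{proof}

\subsection{Comparison with known algorithms} \label{sec:comparison}

\subsubsection{Design algorithms}

The algorithms of~\cite{CoFe95, Ga86, MoZu02, YaBiTa13, ScSeBo, SSSSK} treat the search over $X$ as a subroutine whose cost is not analyzed. The available results concern convergence, termination or numbers of iterations. Adaptive grids~\cite{DuWoDe18} and Gaussian process surrogates~\cite{SeScBo21} have been used to save evaluations, but as far as we know without complexity guarantees.

Our algorithm shares problem~\eqref{eq:upper} with~\cite{SSSSK}. It differs in the refinement rule and in the termination test. The test of~\cite{SSSSK} uses the multiplier of~\eqref{eq:upper}, whereas problem~\eqref{eq:lower} in effect selects the multiplier that is easiest to verify from the available evaluations. Examples~\ref{ex:unconstrained} and~\ref{ex:constrained} show that this change is necessary for instance optimality.

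\subsubsection{Adaptive subdivision}

Replacing a global subproblem by bounds on a partition is an established idea in semi-infinite programming. See, for instance, the adaptive convexification algorithm of Floudas and Stein~\cite{FlSt07}. Flinth, de Gournay and Weiss~\cite{FlGoWe23} use dyadic partitions and second-order bounds for total-variation minimization, and they prove linear convergence under nondegeneracy assumptions. Their result is the closest relative of the upper bound in Corollary~\ref{cor:rates}~(ii). Neither paper compares its algorithm with all other algorithms on the same problem. For adaptive finite elements, an instance-optimality theorem was proved by Diening, Kreuzer and Stevenson~\cite{DiKrSt16} by different methods.

\subsubsection{Certified optimization and algorithms for uncertain data}

For the optimization of one Lipschitz function, integral expressions for the number of evaluations are due to Hansen, Jaumard and Lu~\cite{HaJaLu91} in dimension one. Bachoc, Cesari and Gerchinovitz~\cite{BaCeGe21} treated general dimensions up to a logarithmic factor, which was removed by Zhao~\cite{Zh26}. These papers need less slack than Condition~\ref{cond:slack}. In their setting, the function to be bounded is observed directly. In ours, it depends on an unknown multiplier of arbitrarily large dimension.

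The use of the smallest certificate as a benchmark follows~\cite{FaLoNa03, BaDe05}. The witness-set method~\cite{BrHoKrRa05} would suggest splitting all cells in the support of $w^k$. This guarantees only one useful split among a number that can be of order $\dim V$. Our credit rule avoids this loss. It is modeled on the pricing method of Bar-Yehuda and Even~\cite{BaEv81} for covering problems.

\section{Termination and optimality results}

In this section, we prove the instance optimality of Algorithm~\ref{algo} and derive rates from it. The following lemma is the core of the argument. It holds for all margin functions simultaneously.

\begin{lm} \label{lm:core}
Suppose that Conditions~\ref{cond:basic} and~\ref{cond:reg} are satisfied and that $\mu \in \M(L)$. For $\kappa > 1$, let $K_\kappa$ be the set of non-terminal iterations with $(\kappa-1)\rho_k \ge \tau(\eps)$. Then every margin function $\psi = \ell \circ \mu$ satisfies
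\begin{align*}
	\sum_{k \in K_\kappa} \alpha_k \le 2 \, n_{4\kappa d}(\psi).
\end{align*}
\end{lm}

\begin{proof}
Let $k \in K_\kappa$. By~\eqref{eq:enclosure} and~\eqref{eq:zeta}, Lemma~\ref{lm:margin}~(iii) applies to $\mu(\zeta^k) + e^k$. Therefore,
\begin{align} \label{eq:core}
	\sum_j w_j^k \, \ell(\mu_j) = \ell(\mu(\zeta^k)) \le \tau(\eps) + \rho_k \le \kappa \rho_k.
\end{align}
All terms on the left are non-negative. If a cell $Q \in \Pa^k$ is not $4\kappa d$-critical, then $\ell(\mu_j) > 2\kappa r_j$ for each of its edges. Such a cell thus contributes at least $2\kappa \rho_k \pi_k(Q)$ to the left-hand side of~\eqref{eq:core}. It follows that the shares of these cells add up to at most $1/2$.

Hence the $4\kappa d$-critical cells receive a total credit of at least $\alpha_k/2$ in iteration $k$. Since no cell receives more than one unit of credit during the whole run, the assertion follows.
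\end{proof}

We can now establish our second main result. We abbreviate $C_\kappa := (10^4 \kappa d)^{d+1}$.

\begin{thm} \label{thm:main}
Suppose that Conditions~\ref{cond:basic}, \ref{cond:reg} and~\ref{cond:slack} are satisfied.
\begin{itemize}
\item[(i)] Algorithm~\ref{algo} terminates at a feasible $\eps$-optimal design, and
\begin{align*}
	N^*(\eps) \le N(\eps) \le C_\kappa \, N^*(\eps)
	\qquad \text{with} \qquad
	\kappa := 1 + \Gamma \, \tau(\eps)/\eps.
\end{align*}
The same upper bound holds for the number of iterations, and $\kappa$ does not increase when $\eps$ decreases.

\item[(ii)] After at most $C_2 \, N^*(\eps)$ evaluations, the algorithm has terminated or has produced a design $\zeta^k$ such that $\Phi(\mu(\zeta^k) + e) \le \Psi^*$ for some $e$ with $\|e\| < \tau(\eps)$.

\item[(iii)] If $Y(X)$ is a singleton, then there is a number $N_0$, depending on the problem but not on $\eps$, such that
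\begin{align*}
	N(\eps) \le C_5 \, N^*(\eps) + N_0.
\end{align*}
\end{itemize}
\end{thm}

Part~(ii) involves neither a condition number nor an additive constant. It provides a design that is feasible and optimal up to a perturbation too small to lower the optimal value by more than $2\eps$.

\begin{proof}
We apply Lemma~\ref{lm:necessary} to a smallest certificate and insert the resulting margin function into Lemmas~\ref{lm:counting} and~\ref{lm:core}. For every $\kappa > 1$, this gives
\begin{align} \label{eq:main-estimate}
	|X^0| + 2 \cdot 3^d \sum_{k \in K_\kappa} \alpha_k
	\le \big( 1 + 4 \cdot 3^d (1600 \kappa d)^{d+1} \big) N^*(\eps) \le C_\kappa \, N^*(\eps).
\end{align}

(i) In a non-terminal iteration, \eqref{eq:enclosure} and Lemma~\ref{lm:multipliers} yield $\Gamma \rho_k > \eps$. So, with the stated value of $\kappa$, all non-terminal iterations belong to $K_\kappa$. Termination and the upper bounds now follow from~\eqref{eq:credit-count} and~\eqref{eq:main-estimate}. Every $\tilde{\mu} \in \M(L)$ that agrees with $\mu$ at the evaluated points produces the same run. By~\eqref{eq:enclosure}, these points therefore form a certificate, which proves the lower bound. The monotonicity of $\kappa$ is contained in Lemma~\ref{lm:multipliers}.
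\smallskip

(ii) Let $k$ be the first iteration that is terminal or satisfies $\rho_k < \tau(\eps)$. All earlier iterations belong to $K_2$, so that $|X^k| \le C_2 N^*(\eps)$ by~\eqref{eq:credit-count} and~\eqref{eq:main-estimate}. It remains to recall~\eqref{eq:enclosure} and~\eqref{eq:zeta}.
\smallskip

(iii) The tolerance enters the algorithm only through the termination test. So all runs are initial segments of the run with tolerance $0$. If that run is finite, then $N(\eps)$ is bounded and we are done. Otherwise, the additional splits in Step~3 make $\bigcup_k X^k$ dense in $X$, because only finitely many cells exceed any given side length.

Write $Y(X) = \{y^*\}$ and choose $y^k \in Y(X^k)$. This sequence is bounded by Lemma~\ref{lm:multipliers}. In view of~\eqref{eq:multiplier} and $\ol{\Psi}_k \ge \Psi^*$, each of its accumulation points $y$ satisfies
\begin{align*}
	\Phi(z) \ge \Psi^* + \langle y, z - \mu(x) \rangle \qquad (z \in V)
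\end{align*}
for all $x$ in a dense set, and hence for all $x \in X$. Thus $y = y^*$. Since $y^* \ne 0$, there is a $k_0$ with $\|y^k\| \le \frac{4}{3} \|y^*\|$ for $k \ge k_0$.

The convex function $\nu(X,\cdot)$ has only one subgradient at $0$ and is therefore differentiable there (Theorem~25.1 of~\cite{Rockafellar}). For a unit vector $e$ with $\langle y^*,e \rangle = -\|y^*\|$, we thus have $\nu(X,te) = \Psi^* - t\|y^*\| + o(t)$. So there is an $\eps_1 > 0$ with $\tau(\eps) \le 3\eps/\|y^*\|$ for $\eps \le \eps_1$. For these tolerances, every non-terminal iteration $k \ge k_0$ satisfies
\begin{align*}
	\rho_k > \frac{\eps}{\|y^k\|} \ge \frac{3\eps}{4\|y^*\|} \ge \frac{\tau(\eps)}{4}
\end{align*}
and hence belongs to $K_5$. By~\eqref{eq:credit-count} and~\eqref{eq:main-estimate}, we obtain $N(\eps) \le C_5 N^*(\eps) + 2 \cdot 3^d \sum_{k<k_0} \alpha_k$. For $\eps > \eps_1$, we have $N(\eps) \le N(\eps_1)$, which completes the proof.
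\end{proof}

In the proofs of Theorems~\ref{thm:formula} and~\ref{thm:main}, the special form of $\Phi$ served only to bound $\nu(X^0,\cdot)$ near $0$ and to keep the matrices in~\eqref{eq:adversary} positive semidefinite. So both theorems hold, with the same proofs, for any lower semicontinuous convex function $\Phi$ on any finite-dimensional normed space $V$ and for unrestricted $V$-valued models. One only has to replace Condition~\ref{cond:reg}~(i), (ii) by the boundedness of $\nu(X^0,\cdot)$ near $0$. This includes generalized moment problems, which are the duals of linear semi-infinite programs.

We now express the number of evaluations in terms of the usual sensitivity function.

\begin{cor} \label{cor:rates}
Suppose that Conditions~\ref{cond:basic}, \ref{cond:reg} and~\ref{cond:slack} are satisfied, and let $\psi^*$ be as in~\eqref{eq:psi*} for some $y \in Y(X)$. The following assertions hold as $\eps \to 0$, with constants depending on the problem.
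\begin{itemize}
\item[(i)] $N(\eps) = O\big( 1 + \sum_F \int_F (\eps + \psi^*(x))^{-\dim F/s} \d x \big)$. In particular, $N(\eps) = O(\eps^{-d/s})$.
\item[(ii)] If $s = 2$ and $\psi^* \ge c \min\{1, \dist(\cdot,X^*)^2\}$ for some $c > 0$ and some finite set $X^*$, then $N(\eps) = O(\log(1/\eps))$.
\item[(iii)] If $s = 2$ and some optimal design has an atom outside $X^0$, then $N^*(\eps) = \Omega(\log(1/\eps))$.
\end{itemize}
\end{cor}

\begin{proof}
Assertion~(i) follows from Theorems~\ref{thm:formula} and~\ref{thm:main}~(i) together with Lemma~\ref{lm:margin}~(i). It implies~(ii), because $\int_F (\eps + |x-x^*|^2)^{-\dim F/2} \d x = O(\log(1/\eps))$ for every point $x^*$.

For~(iii), let $x^* \notin X^0$ be an atom of an optimal design $\xi^*$, and let $F$ be the face that contains $x^*$ in its relative interior. By Lemma~\ref{lm:margin}~(iii), every margin function satisfies
\begin{align*}
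	\xi^*(\{x^*\}) \, \psi(x^*) \le \ell(\mu(\xi^*)) \le \tau(\eps) = O(\eps).
\end{align*}
As in~\eqref{eq:reflection}, we get $\psi(x^*+u) \le 2\psi(x^*) + L|u|^2$ whenever $x^* \pm u \in F$. So the integral over $F$ in $\I(\psi)$ is $\Omega(\log(1/\eps))$ uniformly in $\psi$, and Theorem~\ref{thm:formula} applies.
\end{proof}

The alternative models~\eqref{eq:adversary} may have information matrices of higher rank than $m$. Our last result shows that knowing the rank, as one does for single-response models, does not change the order of the complexity when $L$ is large enough. Let $N^*_{\mathrm{var}}(\eps) \le N^*(\eps)$ be defined like $N^*(\eps)$, except that~\eqref{eq:certificate} is required only if each $\tilde{m}(x)$ is a positive multiple of $m(x)$. In other words, only the noise variance and the affine constraint functions are unknown.

\begin{cor} \label{cor:variance}
Suppose that Conditions~\ref{cond:basic} and~\ref{cond:reg} are satisfied and that $\mu$ is $s$ times continuously differentiable. Then there is an $L_0$ such that for every $L \ge L_0$, one has $N(\eps) = O(N^*_{\mathrm{var}}(\eps))$ as $\eps \to 0$.
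\end{cor}

\begin{proof}
Put $L' := 10[\mu]_s + 1$ and let $L \ge L'$. The functions $\phi_Z$ from~\eqref{eq:phi} are bounded and Lipschitz continuous uniformly in $Z \supset X^0$. By the product rule, there is a $B \ge 1$ with $[\phi_Z \cdot (m,b)]_s \le B$ for all such $Z$ and all $|b|_\infty \le 1$.

Let $Z$ be a smallest certificate in the restricted sense and put $\phi := L\phi_Z/(2B)$. We repeat the separation argument of Lemma~\ref{lm:necessary} with the models $\mu + \phi \cdot (m,b) \in \M(L)$, whose moment vectors again form a convex set. This gives a separating function
\begin{align*}
	\ell(A,b) = \ell(0) - \tr(HA) + \lambda^\top b.
\end{align*}
The matrix $H$ is positive semidefinite, because $S$ is invariant under increasing $A$. So the normalization reads $\tr H + |\lambda|_1 = 1$, and $\psi := \ell \circ \mu$ is a margin function with
\begin{align*}
	\psi \ge \phi \, \omega, \qquad \text{where } \omega(x) := \tr(H m(x)) + |\lambda|_1.
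\end{align*}
Let $m_0 > 0$ be the least eigenvalue of $M(\eta^0)$ and let $G := \max_X |g|_\infty$. Then we also have
\begin{align*}
	\psi(x) \ge \psi(x) - \int_X \psi \d\eta^0
	\ge m_0 \tr H - \tr(Hm(x)) - 2G|\lambda|_1
	\ge m_0 - (1 + m_0 + 2G) \, \omega(x).
\end{align*}
With $c := m_0/(2(1+m_0+2G))$, the last two estimates give $\psi \ge \min\{m_0/2, \, c\phi\}$.

Now let $L \ge L_0 := BL'/c$ and fix a finite set $Z'$ with $L' \dist(\cdot,Z')^s \le m_0$. Then $\psi \ge \frac{1}{2} L' \dist(\cdot, Z \cup Z')^s$. We apply Lemmas~\ref{lm:counting} and~\ref{lm:sufficient} with $L'$ in place of $L$ and then pass back to $L$. This yields $\I(\psi) \le C (L/L')^d (|Z| + |Z'|)$, and Theorems~\ref{thm:formula} and~\ref{thm:main}~(i) conclude the proof.
\end{proof}

\section{Application examples} \label{sec:examples}

In this section, we apply our results to specific problems and then delimit their scope. The design criterion is always $\Phi_0(A) := -\log\det A$, and $c$ denotes positive constants depending only on $d$.

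\subsection{An application with an exponential growth model}

\begin{ex}
We consider Example~5.3 of~\cite{SSSSK}, but on the whole interval $[-1,1]$ instead of a grid. The data are
\begin{align*}
	m(x) = \exp(6x) \begin{pmatrix} 1 & x \\ x & x^2 \end{pmatrix}, \qquad
	\tr(M(\xi)^{-1}) \le 5, \qquad \int_X (x + \tfrac{1}{2}) \d\xi(x) = 0.
\end{align*}
We regard the interval as the disjoint union of $[-1,0]$ and $[0,1]$, and we take $s = 2$ and $L \ge 10[\mu]_2$. As verified in~\cite{SSSSK}, the design $\eta^0$ with weights $21/40$, $18/40$, $1/40$ at $-1$, $0$, $1$ is strictly feasible. So Condition~\ref{cond:reg} holds.

The only design on $\{-1,1\}$ that satisfies the equality constraint has determinant $3/4$, whereas $\det M(\eta^0) > 4$. Hence an optimal design has a support point in $(-1,1)$, and it has at least one other support point. The function $\psi^*$ is a non-trivial linear combination of
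\begin{align*}
	1, \quad x, \quad \exp(6x), \quad x\exp(6x), \quad x^2\exp(6x).
\end{align*}
By Rolle's theorem, it has at most four zeros counted with multiplicity. It is non-negative on $[-1,1]$ and vanishes at the support points, and its interior zeros have even multiplicity. So no zero in $[-1,1]$ has multiplicity greater than $2$, and Corollary~\ref{cor:rates}~(ii) applies. Algorithm~\ref{algo} thus solves the continuous problem with $O(\log(1/\eps))$ model evaluations and convex subproblems. $\blacktriangleleft$
\end{ex}

\subsection{Problems on which the customary termination test is expensive}

The algorithms of~\cite{SSSSK} stop once the sensitivity function at the current saddle point has been shown to be at least $-\eps$ on all of $X$. In the next two examples, we start them from $X^0$ and take $L = 1$. The design space consists of two points $x_1, x_2$ and a $d$-dimensional cube $Q_0$ on which the model is constant.

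In both examples, the sensitivity function vanishes on $Q_0$ in every iteration. If the test is decided from evaluations on a set $Z$, it must also hold for the model~\eqref{eq:adversary} with $b = 0$. That model lowers the sensitivity function by $\frac{9}{20} \phi_Z \tr(M(\xi^k)^{-1})$. It follows that $c \dist(\cdot,Z)^s \le \eps$ on $Q_0$. So the test alone takes at least $c\,\eps^{-d/s}$ evaluations, whatever global solver is used.

\begin{ex} \label{ex:unconstrained}
Let $p = 2$, let there be no constraints and let
\begin{align*}
	m(x_1) = \begin{pmatrix} 1 & 0 \\ 0 & 0 \end{pmatrix}, \qquad
	m(x_2) = \begin{pmatrix} 0 & 0 \\ 0 & 1 \end{pmatrix}, \qquad
	m|_{Q_0} = \frac{1}{2} \begin{pmatrix} 1 & 1 \\ 1 & 1 \end{pmatrix}.
\end{align*}
Every discretized problem has the optimal information matrix $\Id/2$, and the sensitivity function $2 - 2\tr m$ vanishes identically. Now put
\begin{align*}
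	t := \sqrt{1 - \exp(-\eps)}, \qquad
	H := 2 \begin{pmatrix} 1 & -t \\ -t & 1 \end{pmatrix}, \qquad
	\ell(A) := \frac{2 - \tr(HA)}{4}.
\end{align*}
If $A$ is positive semidefinite with $\tr(HA) \le 2$, then $\det A \le 1/\det H = \exp(\eps)/4$, so that $A \notin S$. Hence $\ell \circ \mu$ is a margin function, and it equals $t/2$ on $Q_0$. By Theorems~\ref{thm:formula} and~\ref{thm:main}, we get $N(\eps) = O(\eps^{-d/(2s)})$. This is the square root of the cost of checking the equivalence theorem at the exact optimum. $\blacktriangleleft$
\end{ex}

\begin{ex} \label{ex:constrained}
Let $p = 1$ and $\eps \le 1/2$, and impose the single constraint $\int g \d\xi \le 0$. We consider the model
\begin{align*}
	\mu(x_1) = (\tfrac{1}{2}, -1), \qquad \mu(x_2) = (1, -\tfrac{\eps}{2}), \qquad \mu|_{Q_0} = (\tfrac{5}{4}, 1).
\end{align*}
Every discretized problem has the same optimal information $M^* \in (1,5/4)$. Its solutions therefore put positive weight on $Q_0$, so that the sensitivity function of the Lagrangian vanishes there. On the other hand,
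\begin{align*}
	\ell(A,b) := \tfrac{2}{3} \big( M^* \exp(\eps) - A + \tfrac{b}{2} \big)
\end{align*}
defines a margin function that is at least $1/6$ on $Q_0$. Using the point $x_1$ and $\sigma = 1/4$, we find $\Gamma \le 4\log 5$. Moreover, $\tau(\eps) \le M^* (\exp(2\eps) - 1) \le 5\eps$. So $N(\eps) \le C$ for this whole family of problems, as opposed to $c\,\eps^{-d/s}$ for the customary test. $\blacktriangleleft$
\end{ex}

\subsection{Limits of instance optimality}

We finally show that no algorithm satisfies Theorem~\ref{thm:main}~(i) without the condition number, and that none satisfies it under a bound on third derivatives.

\begin{ex}
Let $p = L = 1$, $\eps = 1/10$ and $X = \{x_1\} \cup Q_0$, with the constraint $\int g \d\xi \le 0$. For small $\sigma > 0$, we set $\mu(x_1) = (1/2,-\sigma)$ and
\begin{align*}
	\mu(x) = \big( 1, \ \sigma - \sigma \chi((x-x_0)/r) \big) \qquad (x \in Q_0).
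\end{align*}
Here $\chi$ is a fixed smooth function supported in the open unit ball with $\chi(0) = 1$, and the ball of radius $r := C\sigma^{1/s}$ around $x_0$ lies in $Q_0$. For a large enough $C$, Condition~\ref{cond:slack} holds.

We have $\Psi^* = 0$ and $\kappa = O(1/\sigma)$. The margin function $\exp(\eps) - m \ge \eps$ shows that $N^*(\eps) \le C$. But a feasible design that avoids the ball has information at most $3/4$ and is therefore not $\eps$-optimal. There are $c\,\sigma^{-d/s}$ disjoint positions for the ball, and evaluations outside it do not reveal its position. So every valid algorithm needs at least $c\,\sigma^{-d/s}$ evaluations for one of these models. $\blacktriangleleft$
\end{ex}

\begin{ex}
Let $p = 1$ and $X = [0,1]$, let there be no constraints, and replace $\M(L)$ by the class of models with $|m'''| \le 1$. We consider the models $m(x) = 2 - (x-\frac{1}{2})^2 + u(x)$, where $u$ and its first three derivatives are bounded by $1/10$. Each of them has a unique maximizer $a \in (0,1)$ and satisfies $-2.1 \le m'' \le -1.9$.

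If $\tilde{m}$ agrees with $m$ at $a$ and $a \pm h$, the interpolation remainder gives $|\tilde{m}(x) - m(x)| \le \frac{1}{5} \max\{|x-a|,h\}^3$. Hence $\tilde{m} \le m(a) + h^3$. Taking $h$ small, we see that $N^*(\eps) \le 5$ for every $\eps$.

For the lower bound, we use an adversary of the kind familiar from root-finding~\cite{BrWiWo73}. Fix a smooth function $\chi$ supported in $[-1,1]$ with $\chi'(0) = 1$, and put
\begin{align*}
	\gamma_n := \frac{2^{-n}}{20 \|\chi\|_{C^3}}, \qquad h_0 := \frac{1}{2}, \qquad h_{n+1} := \frac{\gamma_n h_n^2}{5}.
\end{align*}
We start with $u = 0$. After $n$ evaluations outside $X^0$, we keep the maximizer $a_n$ at distance at least $h_n$ from all evaluated points. If the next point is closer than $h_{n+1}$ to $a_n$, we add $\gamma_n h_n^3 \chi((\cdot - a_n)/h_n)$ to $u$ before answering. This preserves the earlier answers and the bounds on $u$. It moves the maximizer by an amount between $\gamma_n h_n^2/2.1$ and $\gamma_n h_n^2/1.9$, which restores the required distance.

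Every design on the evaluated points then has an optimality gap of at least $h_n^2/3$. Since $\log(1/h_n) = O(2^n)$, every valid algorithm needs at least $\log_2\log(1/\eps) - O(1)$ evaluations for one of these models. $\blacktriangleleft$
\end{ex}

\end{document}
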